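\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\title{\sc Small fixed transaction costs in optimal execution with permanent price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor sells a position over an infinite horizon. Each sale costs a fee $k$ and lowers the price $p$ at the marginal rate $\gamma(p)$. Junca proved that the value $V^{(k)}$ of this impulse control problem is continuous and converges, as $k\to0$, to the value $V_0$ of a singular control problem. We sharpen both statements. For a nondegenerate scalar diffusion with Lipschitz coefficients, a smooth Lipschitz impact rate vanishing at zero, and Junca's growth condition, $V^{(k)}$ is locally $C^{1,1}$ in the price, uniformly in $k\ge0$. Under additional conditions on the coefficients at zero and at infinity, the fee is equivalent up to $o(\sqrt k)$ to a cost of $\sqrt{2k\gamma(p)}$ per share, and $V^{(k)}=V_0-\sqrt{2k}\,\Lambda+o(\sqrt k)$, where $\Lambda$ is determined by the singular control problem. Under the same conditions we obtain the asymptotic number and size of the trades. No concavity and no knowledge of the trade region are needed. Examples with multiplicative impact conclude the paper.
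\end{abstract}

\section{Introduction}

A trader who has to sell a large position can obtain better prices by splitting her order. The resulting scheduling problem was formulated in discrete time in \cite{BL,AC}, and continuous-time models with permanent impact were developed in \cite{HM,LMP}. When every order carries a fee, splitting is no longer free. One then wants to know how many orders to place and how much revenue is lost.

We study the model of Junca \cite{J}, in which the price is a general one-dimensional diffusion and the horizon is infinite. Junca characterizes the value $V^{(k)}$ with fee $k>0$, and the value $V_0$ of an associated singular control problem, as the unique continuous viscosity solutions of their Hamilton--Jacobi--Bellman equations. He then proves that $V^{(k)}\to V^{(0)}=V_0$ as $k\to0$. He gives no rate and leaves further regularity open. Without a fee, problems of this type have since been solved explicitly for geometric Brownian motion \cite{GZ}, and for Brownian and Ornstein--Uhlenbeck prices with additive impact \cite{FK}.

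Vanishing fixed costs have also been studied in other models. Convergence results appear in \cite{MR,KP,HSZ}. The value can have infinite slope at $k=0$ \cite{O}, and a loss of order at most $k^{2/3}$ is obtained for dividend problems in \cite{F}. The closest expansions that we know concern portfolio rebalancing and tracking \cite{AMS,CRT}. In \cite{AMS} the loss has order $k^{1/2}$, trades have size of order $k^{1/4}$, and an equivalent proportional cost is identified. That expansion is taken around the smooth and explicit Merton solution. Here the limit is a degenerate free boundary problem, which need not be concave and whose solution is unknown in general. To our knowledge no rate was available for it.

We work under hypothesis (A) of Section \ref{model}, which is the setting of \cite{J} with positive volatility and an impact that keeps prices positive. We first show that $V^{(k)}$ is locally $C^{1,1}$ in the price, uniformly in $k\ge0$ (Theorem \ref{reg}). Our main result, Theorem \ref{main}, also uses hypothesis (B), which restricts the coefficients only at zero and at infinite price. It gives
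\begin{equation}\label{intro}
\lim_{k\to0}\frac{V_0-V^{(k)}}{\sqrt{2k}}=\Lambda,
\end{equation}
where $\Lambda$ is the smallest limit of $\E\int e^{-\beta t}\sqrt{\gamma(P_t)}\,d\xi_t$ along maximizing sequences of the singular problem. Here $\beta$ is the discount rate, $\gamma$ the marginal impact, and $\xi$ the cumulative sale. The constant is finite, and it is positive if the impact and the position are. The inequality $\liminf\ge\Lambda$ needs only (A). Under (A) and (B), and when $\Lambda>0$, nearly optimal strategies sell in lots of about $\sqrt{2k/\gamma(P_t)}$ shares and pay half of the loss as fees (Theorem \ref{lots}). Both hypotheses hold in all three computational examples of \cite{J}.

The constant has a simple origin. A lot of size $\zeta$ costs about $k/\zeta+\gamma\zeta/2$ per share, and the minimum of this expression is $\sqrt{2k\gamma}$, as in Harris's economic order quantity \cite{H}. The difficulty is that rounding a singular control into such lots displaces the state by an amount of order $\sqrt k$, the order of the term we seek. We therefore compare the singular controller with a population of investors whose mean position is exactly hers, and give each new lot to those who have sold least. This is Graham's list scheduling rule \cite{G}. It keeps the population together although the lot size varies, and the first-order displacement errors cancel. Averaging shifted value functions to obtain a supersolution is in the spirit of Krylov \cite{K}.

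Section \ref{model} presents the impulse control model and the regularity theorem. Section \ref{sing} treats the singular control problem and defines $\Lambda$. Section \ref{conn} proves \eqref{intro} and its consequences for strategies. Section \ref{ex} contains examples, and the last section lists what remains open.

\section{Impulse control model}\label{model}

Let $B$ be a Brownian motion with respect to a filtration satisfying the usual conditions. Between sales the price follows
\[
dP_t=\mu(P_t)\,dt+\sigma(P_t)\,dB_t,
\]
and it is absorbed at the time $T_0$ at which it reaches $0$. Selling $\zeta$ shares at price $p$ moves the price to $\alpha(\zeta,p)$ and pays $\zeta\alpha(\zeta,p)-k$. As in \cite{J}, $\alpha$ is smooth and $\alpha(\zeta_1,\alpha(\zeta_2,p))=\alpha(\zeta_1+\zeta_2,p)$, so that $\alpha$ is a flow:
\[
\partial_\zeta\alpha=-\gamma(\alpha),\qquad \alpha(0,p)=p.
\]
The state is $y=(x,p)\in\cO=[0,\infty)\times(0,\infty)$, where $x$ is the number of shares held. A strategy $\nu=(\tau_n,\zeta_n)$ consists of an almost surely finite number of nondecreasing stopping times and of $\mathcal F_{\tau_n}$-measurable sizes $\zeta_n\ge0$ with $\sum\zeta_n\le x$. Several trades may occur at the same time. Let $P_n^-$ be the price just before trade $n$. For $\beta>0$ and $k\ge0$ set
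\[
J^{(k)}(\nu)=\E\sum_ne^{-\beta\tau_n}\big(\zeta_n\alpha(\zeta_n,P_n^-)-k\big),\qquad V^{(k)}(y)=\sup_\nu J^{(k)}(\nu).
\]

Let $A=\mu\partial_p+\frac12\sigma^2\partial_{pp}$. Let $\psi$ and $\phi$ be the increasing and decreasing fundamental solutions of $Au=\beta u$ for the price killed at $T_0$. In particular, the expected discount factor for reaching $q$ from $p\le q$ is $\psi(p)/\psi(q)$. Throughout the paper we assume hypothesis (A):
\begin{itemize}
\item[(A1)] $\mu$ and $\sigma$ are Lipschitz on $[0,\infty)$, and $\sigma>0$ on $(0,\infty)$.
\item[(A2)] $\gamma\ge0$ is smooth on $[0,\infty)$, $\gamma(0)=0$ and $|\gamma'|\le L$.
\item[(A3)] $p/\psi(p)\to0$ as $p\to\infty$.
\end{itemize}
Condition (A3) is the growth condition of the uniqueness theorems in \cite{J}. The condition $\gamma(0)=0$ prevents sales from making the price negative. By (A2) the flow is defined for all real $\zeta$, each $\alpha(\zeta,\cdot)$ is an increasing diffeomorphism of $(0,\infty)$, and
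\begin{equation}\label{flow}
\alpha(\zeta,p)\le e^{L|\zeta|}p,\qquad \alpha_p(\zeta,p)\le e^{L|\zeta|},\qquad \gamma(\alpha(\zeta,p))\le e^{L|\zeta|}\gamma(p).
\end{equation}
Reversing the flow gives the corresponding lower bounds. We write
\[
\Gamma(y,\zeta)=(x-\zeta,\alpha(\zeta,p)),\qquad W(\zeta,p)=\int_0^\zeta\alpha(s,p)\,ds,\qquad D=\partial_x+\gamma(p)\partial_p,
\]
\[
\cM v(y)=\sup_{0\le\zeta\le x}\big\{v(\Gamma(y,\zeta))+\zeta\alpha(\zeta,p)-k\big\}.
\]
Integration by parts gives
\begin{equation}\label{slip}
\zeta\alpha(\zeta,p)=W(\zeta,p)-\int_0^\zeta s\,\gamma(\alpha(s,p))\,ds.
\end{equation}

\subsection{Iterated optimal stopping}

Call $u:(0,\infty)\to[0,\infty)$ \emph{excessive} if $u/\phi$ is a concave function of $\psi/\phi$. For the uncontrolled price let
\[
\cS g(p)=\sup_\tau\E\big[e^{-\beta\tau}g(P_\tau)1_{\{\tau<T_0\}}\big],\qquad U=\cS(\mathrm{id}).
\]
We use the following standard facts; see \cite{DK,LZ}.
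\begin{itemize}
\item[(E1)] A function $u\ge0$ is excessive if and only if it is locally Lipschitz and $(A-\beta)u\le0$ in distributions. In that case $e^{-\beta t}u(P_t)1_{\{t<T_0\}}$ is a supermartingale and $u\phi'/\phi\le u'\le u\psi'/\psi$. An infimum of excessive functions is excessive.
\item[(E2)] Under (A3), $U$ is finite and excessive, and $U=o(\psi)$ at infinity. If $g$ is continuous and $g\le CU$, then $\cS g$ is the smallest excessive majorant of $g$. It solves $Au=\beta u$ on $\{\cS g>g\}$, and the first entry into $\{\cS g=g\}$ is optimal.
\end{itemize}
By pathwise comparison, $\cS g$ is nondecreasing whenever $g$ is. In particular $U$ is nondecreasing. Following the usual iteration \cite[Chapter 7]{OS}, put $v_0=0$ and $v_{n+1}(x,\cdot)=\cS[\cM v_n(x,\cdot)]$.

\begin{prop}\label{iter}
For $k\ge0$ we have $v_n\uparrow V^{(k)}$, and $V^{(k)}\ge\cM V^{(k)}$. Each of the functions $v=v_n$ and $v=V^{(k)}$ is continuous on $\cO$, is nondecreasing and excessive in $p$, and satisfies
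\begin{equation}\label{lipx}
v(0,p)=0,\qquad 0\le v(x+\delta,p)-v(x,p)\le\delta U(p)\quad(\delta\ge0).
\end{equation}
\end{prop}

\begin{proof}
Suppose that $v_n$ has these properties. Then $\cM v_n$ is continuous and nondecreasing in both variables, and $\cM v_n(0,p)=-k$. Let $\zeta$ attain $\cM v_n(x+\delta,p)$. Using the sale $\zeta\wedge x$ at $(x,p)$, together with \eqref{lipx} and $p\le U(p)$, we get
\[
\cM v_n(x+\delta,p)\le\cM v_n(x,p)+\delta U(p).
\]
Thus (E2) applies. Since $\cS(g+\delta U)\le\cS g+\delta U$, the function $v_{n+1}$ satisfies \eqref{lipx}. It is nondecreasing and excessive in $p$, and hence jointly continuous.

Conditioning on the first trade shows by induction that no strategy with at most $n$ trades earns more than $v_n$. Equality is attained by waiting until $v_n=\cM v_{n-1}$, selling a Borel maximizer, and continuing with $n-1$ trades. Truncate an arbitrary strategy after $n$ trades and apply monotone convergence separately to its fees and to its revenue, whose expectation is at most $xU(p)$. This gives $v_n\uparrow V^{(k)}$. The stated properties and the inequality $v_{n+1}\ge\cM v_n$ pass to the limit.
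\end{proof}

\subsection{Regularity}

The next proof transports a second-order bound from the continuation region along optimal trades. A related idea underlies the smooth fit theorem of Guo and Wu \cite{GW} for nondegenerate diffusions. Here $x$ does not diffuse, and the number of simultaneous trades is not bounded as $k\to0$.

\begin{theorem}\label{reg}
Assume (A). Then $V=V^{(k)}$ is differentiable in $p$. For every $x_0>0$ and compact interval $I\subset(0,\infty)$ there is a constant $C$, independent of $k\ge0$, such that on $[0,x_0]\times I$
\[
0\le V_p\le C,\qquad |V_p(x,p)-V_p(x',p')|\le C\big(|x-x'|^{1/2}+|p-p'|\big).
\]
The same holds for every $v_n$, with the same constant.
\end{theorem}

\begin{proof}
All bounds in this proof are local in $p$ and uniform in $n$, $k$ and $x\le x_0$. By \eqref{lipx} and (E1), $v_n$ and $\partial_pv_n$ are bounded. Hence $(A-\beta)v_n\le0$ gives $\partial_{pp}v_n\le C$ in distributions, and $|\partial_{pp}v_n|\le C$ wherever $Av_n=\beta v_n$.

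For the lower bound fix $(x,p)$. If $v_n=\cM v_{n-1}$ at this point, make a maximizing sale and repeat with $v_{n-1}$ at the new state. Stop when the inequality is strict or the index is $0$. We obtain $j\le n$ and cumulative sales $0=s_0\le\dots\le s_j\le x$ such that
\[
v_n(x,q)\ge\chi(q):=v_{n-j}(x-s_j,\alpha(s_j,q))+\sum_{i=1}^j(s_i-s_{i-1})\alpha(s_i,q)-jk
\]
for all $q$, with equality at $q=p$. By (E2), $v_{n-j}(x-s_j,\cdot)$ solves $Au=\beta u$ near $\alpha(s_j,p)\in[e^{-Lx_0}p,p]$. The weights $s_i-s_{i-1}$ have sum at most $x_0$. Therefore $\chi$ is $C^2$ near $p$ and $\chi''(p)\ge-C$.

It follows that $v_n(x,q)+(C+1)q^2/2$, minus any affine function of $q$, has no interior local maximum. So it is convex, and $|\partial_{pp}v_n|\le C+1$. This bound passes to $V$.

Finally, $d=V(x,\cdot)-V(x',\cdot)$ satisfies $|d|\le C|x-x'|$ and $|d''|\le C$. Taylor's formula gives $|d'|\le C(|x-x'|/t+t)$ for all small $t>0$. Take $t$ proportional to $|x-x'|^{1/2}$. The same argument applies to $v_n$.
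\end{proof}

\subsection{Growth and boundary conditions}

One of the two bounds in the main theorem uses hypothesis (B):
\begin{itemize}
\item[(B1)] There are $\beta_0<\beta$ and $p_0,C>0$ such that $\mu'\le\beta_0$, $p|\sigma'|\le C\sigma$ and $p|\gamma''|\le C$ for almost every $p\ge p_0$.
\item[(B2)] Either (a) $\sigma(0)>0$, or (b) $\mu(0)=\sigma(0)=0$ and $\liminf_{p\to0}\sigma(p)/p>0$.
\end{itemize}
Case (a) is the absorbing boundary of Brownian motion, and case (b) is the natural boundary of geometric Brownian motion. Together with (A), these conditions give $p|\sigma'|\le C\sigma$ and $(1+p)|\gamma''|\le C$ on all of $(0,\infty)$.

By (B1) and the linear growth of $\sigma$, there are $r>1$ and $c>0$ with $(A-\beta)(1+p)^r\le C-c(1+p)^r$. We can therefore fix $\Psi(p)=C_1(1+p)^r+C_2$ such that
\begin{equation}\label{Psi}
\Psi\ge(1+p)^r,\qquad(\beta-A)\Psi\ge(1+p)^r.
\end{equation}
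Since $\Psi/\psi$ is nonincreasing by (E1), this also shows that (A1) and (B1) imply (A3). The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{grad}
Assume (A) and (B), and fix $x_0$. Then $U\le C(1+p)$. Uniformly in $k\ge0$, $x\le x_0$ and $p>0$, we have $V^{(k)}_p\le C$ in case (a) and $pV^{(k)}_p\le CU(p)$ in case (b). In case (b) also $U(0+)=0$.
\end{lemma}

\section{No fixed transaction cost}\label{sing}

\subsection{Singular control}

A singular control is an adapted, nondecreasing, right-continuous process $\xi$ with $\xi_{0-}=0$ and $\xi\le x$. Denote its continuous part by $\xi^c$. The position is $X=x-\xi$, and until absorption the price solves
\[
dP_t=\mu(P_t)\,dt+\sigma(P_t)\,dB_t-\gamma(P_t)\,d\xi^c_t+\big(\alpha(\Delta\xi_t,P_{t-})-P_{t-}\big).
\]
For a continuous reward per share $f$ with $|f|\le C(1+p)$, let
\[
J_f(\xi)=\E\Big[\int_0^{T_0}e^{-\beta t}f(P_t)\,d\xi^c_t+\sum_{t<T_0}e^{-\beta t}\int_0^{\Delta\xi_t}f(\alpha(s,P_{t-}))\,ds\Big].
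\]
A block is thus paid as a succession of infinitesimal sales, as in \cite{GZ,FK}. We need a verification lemma for nonsmooth supersolutions.

\begin{lemma}\label{ver}
Let $u\ge0$ be Borel on $[0,x_0+1)\times(0,\infty)$ and bounded when $p$ ranges over a compact set. Suppose that every $u(x,\cdot)$ is excessive and that $Du\ge f$ in distributions. Then every singular control starting from $(x,p)$ with $x\le x_0$ satisfies
\[
J_f(\xi)\le\limsup_{x'\downarrow x}u(x',p).
\]
\end{lemma}

\begin{proof}
By (E1), $u_p$ is locally bounded. Let $u_n$ be a smooth convolution average of $u$ over $(x+\frac1{2n},x+\frac1n)\times(p-\frac1n,p+\frac1n)$. Convolve the inequalities $u_{pp}+2\sigma^{-2}(\mu u_p-\beta u)\le0$ and $u_x+\gamma u_p\ge f$. The variable coefficients are continuous and multiply only $u$ and $u_p$. Hence, on $[0,x_0]\times[e^{-Lx_0}/N,N]$,
\[
(A-\beta)u_n\le\delta_n,\qquad Du_n\ge f-\delta_n,\qquad\delta_n\to0.
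\]
Apply It\^o's formula to $e^{-\beta t}u_n(X_t,P_t)$ up to $\tau_N=N\wedge\inf\{t:P_t\notin(1/N,N)\}$. At a jump use
\[
u_n(y)-u_n(\Gamma(y,\zeta))=\int_0^\zeta Du_n(\Gamma(y,s))\,ds.
\]
Since $u_n\ge0$, the expected reward on $[0,\tau_N]$ is at most $u_n(x,p)+\delta_n(x+1/\beta)$. Let $n\to\infty$ and then $N\to\infty$. For $f\ge0$ we conclude by monotone convergence. In particular, the choice $u=x(1+U)$ gives
\begin{equation}\label{bound}
J_{1+\mathrm{id}}(\xi)\le x(1+U(p)).
\end{equation}
The general case now follows by dominated convergence.
\end{proof}

\subsection{A proportional cost}

Write $R=J_{\mathrm{id}}$ for the revenue and $G=J_{\sqrt\gamma}$. By \eqref{bound}, $0\le G\le Cx(1+U(p))$. For $\epsilon\ge0$ define
\begin{align}
V_\epsilon(y)&=\sup_\xi\{R(\xi)-\epsilon G(\xi)\},\nonumber\\
\Lambda(y)&=\lim_{\delta\downarrow0}\ \inf\{G(\xi):R(\xi)\ge V_0(y)-\delta\}.\label{Lambda}
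\end{align}
Every impulse strategy $\nu$ is a singular control with the same price path, so $R(\nu)$ and $G(\nu)$ are defined. By \eqref{slip}, $V^{(k)}\le V^{(0)}\le V_0$. Conversely, $V^{(0)}\ge\cM V^{(0)}$ implies $DV^{(0)}\ge p$, so Lemma \ref{ver} gives $V_0=V^{(0)}$. Junca \cite[Theorem 4.2]{J} shows that $V^{(0)}$ is also the supremum of $R$ over continuous controls. Our $V_0$ is therefore the same function as his; the proofs below do not use this fact.

\begin{prop}\label{slope}
Assume (A). Then $V_\epsilon(y)=V_0(y)-\epsilon\Lambda(y)+o(\epsilon)$ for each $y\in\cO$. If $x>0$ and $\gamma>0$ on $(0,\infty)$, then $\Lambda(y)>0$.
\end{prop}

\begin{proof}
A sequence along which $R\to V_0$ and $G\to\Lambda$ gives $V_\epsilon\ge V_0-\epsilon\Lambda$. Let $\xi^\epsilon$ be $\epsilon^2$-optimal for $V_\epsilon$. As $G$ is bounded, $R(\xi^\epsilon)\to V_0$, and so $\liminf G(\xi^\epsilon)\ge\Lambda$. The expansion follows from $V_\epsilon\le V_0-\epsilon G(\xi^\epsilon)+\epsilon^2$.

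Suppose that $\gamma>0$ and $x>0$. By (A3), for each $\delta>0$ there is $C_\delta>0$ with $q-C_\delta\sqrt{\gamma(q)}\le\delta(1+\psi(q))$ for all $q>0$. Lemma \ref{ver} yields $R-C_\delta G\le\delta x(1+\psi(p))$. Since $V_0\ge W(x,p)>0$, we can choose $\delta$ so that the right side is at most $V_0/2$. Then $\Lambda\ge V_0/(2C_\delta)$.
\end{proof}

\section{Connection between both formulations}\label{conn}

\subsection{Upper bound}

For a strategy $\nu$ and a fee $k>0$ put
\[
g_n=\int_0^{\zeta_n}\sqrt{\gamma(\alpha(s,P_n^-))}\,ds,\qquad\theta_n=e^{L\zeta_n/2},\qquad Q(\nu)=\E\sum_ne^{-\beta\tau_n}\big(g_n-\sqrt{2k}\,\theta_n\big)^2.
\]
Then $G(\nu)=\E\sum e^{-\beta\tau_n}g_n$ and $\sum(\theta_n-1)\le e^{Lx/2}-1$.

\begin{lemma}\label{upper}
Every strategy $\nu$ starting from $(x,p)$ satisfies
\[
J^{(k)}(\nu)\le R(\nu)-\sqrt{2k}\,G(\nu)-\tfrac12e^{-Lx/2}Q(\nu)+k(e^{Lx/2}-1).
\]
\end{lemma}

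\begin{proof}
Fix a trade and let $g(s)=\int_0^s\sqrt{\gamma(\alpha(t,P_n^-))}\,dt$. By \eqref{flow}, $g(s)\le\theta_nsg'(s)$ for $s\le\zeta_n$. Hence $\int_0^{\zeta_n}sg'(s)^2ds\ge g_n^2/(2\theta_n)$. By \eqref{slip}, the trade pays less than $W(\zeta_n,P_n^-)$ by at least
\[
k+\frac{g_n^2}{2\theta_n}=\sqrt{2k}\,g_n+\frac{(g_n-\sqrt{2k}\,\theta_n)^2}{2\theta_n}-k(\theta_n-1).
\]
Discount, sum over $n$ and take expectations.
\end{proof}

\subsection{Lower bound}

We now build from $V=V^{(k)}$ a supersolution of the singular problem. Fix $k,h\in(0,1]$. For $z\le x$ let
\[
\Phi_z(y)=V(\Gamma(y,z))+W(z,p).
\]
This is the value of an investor who has sold $z$ shares more than the singular controller and is credited with their proceeds. Negative $z$ is allowed. Let $\Pi(x)$ be the set of finitely supported probability measures on $(-\infty,x]$ with mean zero and support of diameter at most $h$. Such measures are carried by $[-h,h]$. Define
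\[
\bar V(y)=\inf_{\pi\in\Pi(x)}\int\Phi_z(y)\,\pi(dz).
\]
The point mass at $0$ gives $\bar V\le V$. The function $\bar V$ is nondecreasing in $x$ and locally Lipschitz in $p$, and hence Borel.

\begin{lemma}\label{trade}
In the sense of distributions on $(0,\infty)^2$,
\[
D\bar V\ge p-e^{2Lh}\sqrt{2k\gamma(p)}-\frac kh-\frac{2k}x.
\]
\end{lemma}

\begin{proof}
Fix $y=(x,p)$ and $\pi\in\Pi(x)$. Choose the lot size
\[
\zeta=\min\big\{\sqrt{2k/\gamma(p)},\ h,\ x/2\big\},
\]
where the first entry is infinite if $\gamma(p)=0$. Let $0<\delta\le\zeta\min\{1/2,x/4\}$. Splitting an atom if necessary, write $\pi=\pi_1+\pi_2$, where $\pi_1$ has mass $\delta/\zeta$ and
\[
z_*:=\max\operatorname{supp}\pi_1\le\min\operatorname{supp}\pi_2.
\]
The mean is zero, so $z_*(1-\delta/\zeta)\le h\delta/\zeta$. Thus $z_*\le x/2$ and $z_*+\zeta\le x$.

Let $\pi'$ be the sum of $\pi_1$ translated by $\zeta-\delta$ and $\pi_2$ translated by $-\delta$. It has mean zero and is carried by $(-\infty,x-\delta]$. Distances within each of the two parts are unchanged. For $z_i\in\operatorname{supp}\pi_i$ the new difference is $z_1+\zeta-z_2\in[\zeta-h,\zeta]\subset[-h,h]$. Hence $\pi'\in\Pi(x-\delta)$.

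For $z\in\operatorname{supp}\pi_1$, the inequality $V\ge\cM V$ at $\Gamma(y,z)$, together with \eqref{slip} and \eqref{flow}, gives
\[
\Phi_z(y)\ge\Phi_{z+\zeta}(y)-k-\tfrac12e^{2Lh}\gamma(p)\zeta^2.
\]
For every $z\le x$, the flow property gives $\Phi_z(y)=W(\delta,p)+\Phi_{z-\delta}(\Gamma(y,\delta))$. Integrating and taking the infimum over $\pi$, we obtain
\[
\bar V(y)\ge\bar V(\Gamma(y,\delta))+W(\delta,p)-\delta\Big(\frac k\zeta+\frac12e^{2Lh}\gamma(p)\zeta\Big).
\]
Moreover, $k/\zeta\le\sqrt{k\gamma/2}+k/h+2k/x$ and $\gamma\zeta/2\le\sqrt{k\gamma/2}$. The allowed range of $\delta$ is locally uniform in $y$. Divide by $\delta$, integrate against a nonnegative test function and let $\delta\to0$.
\end{proof}

The next lemma shows that $\bar V$ is excessive up to a correction of size $o(h)$.

\begin{lemma}\label{wait}
Assume (A) and (B), and fix $x_0,\eta>0$. For every sufficiently small $h$ there is a nondecreasing $C^1$ function $\Theta$ of the price, with $0\le\Theta\le\eta h\Psi$, such that $\bar V(x,\cdot)+\Theta$ is excessive for all $x\le x_0$ and $k\in(0,1]$.
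\end{lemma}

\begin{proof}
Constants in this proof are independent of $k$, $h$, $x\le x_0$ and $\pi\in\Pi(x)$. For $|z|\le1$ write $a=\alpha(z,\cdot)$. We have
\[
a'=\exp\Big(-\int_0^z\gamma'(\alpha(s,p))\,ds\Big),\qquad\frac{a''}{a'}=-\int_0^z\gamma''(\alpha(s,p))\alpha_p(s,p)\,ds.
\]
Consequently
\begin{equation}\label{aest}
|a-p|\le C|z|p,\qquad|a'-1|\le C|z|,\qquad|a''|\le\frac{C|z|}{1+p}.
\end{equation}
Since $\pi$ has mean zero, $\int W(z,p)\,\pi(dz)=\int\!\int_0^z(\alpha(s,p)-p)\,ds\,\pi(dz)$. By \eqref{aest},
\begin{equation}\label{West}
\int W(z,p)\,\pi(dz)\ge-Ch^2p,\qquad(A-\beta)\int W(z,p)\,\pi(dz)\le Ch^2(1+p).
\end{equation}

\emph{Step 1: removing the second derivative.} Define the following functions of $p$:
\[
\omega_z=\frac{\sigma^2\,(a')^2}{\sigma(a)^2},\qquad b_z=\mu a'+\tfrac12\sigma^2a''-\omega_z\,\mu(a),\qquad c_z=\beta(\omega_z-1).
\]
By Theorem \ref{reg} and the chain rule, for $z\le x$ and almost every $p$,
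\begin{equation}\label{comm}
(A-\beta)\big[V(x-z,a)\big]=\omega_z\,\big[(A-\beta)V\big](x-z,a)+F_z\le F_z,
\end{equation}
where $F_z=b_zV_p(x-z,a)+c_zV(x-z,a)$.

The bound $p|\sigma'|\le C\sigma$ and \eqref{aest} give $|\omega_z-1|\le C|z|$. Hence
\[
|c_z|\le C|z|,\qquad|b_z|\le C|z|\Big(|\mu|+p+\frac{\sigma^2}{1+p}\Big).
\]
The last bracket is at most $C(1+p)$ in case (a) and at most $Cp$ in case (b). Lemma \ref{grad} now yields $|F_z|\le|z|K(p)$, with $K(p)=C(1+p)$ in case (a) and $K(p)=CU(e^Lp)$ in case (b).

\emph{Step 2: cancellation of the first-order term.} Let $p$ be a point at which $\mu$ and $\sigma$ are differentiable. Then $b_z=z\dot b+o(z)$ and $c_z=z\dot c+o(z)$, where $\dot b$ and $\dot c$ are locally bounded functions of $p$. By Theorem \ref{reg} and \eqref{lipx}, the values of $V$ and $V_p$ at $(x-z,a(p))$ differ from those at $(x,p)$ by $O(|z|^{1/2})$, locally uniformly in $p$. So there is a continuous function $C(p)$ such that, for $|z|\le h$,
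\[
\big|F_z-z\big(\dot b\,V_p(x,p)+\dot c\,V(x,p)\big)\big|\le h\,d_h(p),
\]
where
\[
d_h(p)=C(p)\Big(h^{1/2}+h^{-1}\sup_{|z|\le h}\big(|b_z-z\dot b|+|c_z-z\dot c|\big)\Big).
\]
The term linear in $z$ integrates to zero against $\pi$. Put $\cE_h=\min\{K,d_h\}$. From \eqref{West} and \eqref{comm},
\begin{equation}\label{err}
(A-\beta)\int\Phi_z\,\pi(dz)\le h\,\cE_h(p)+Ch^2(1+p)\quad\text{for almost every }p.
\end{equation}
The function $\cE_h$ does not depend on $k$, $x$ or $\pi$, and $\cE_h\to0$ almost everywhere as $h\to0$.

\emph{Step 3: the correction.} Choose a bounded interval $I=(p_1,p_2)$ such that $K\le\eta(1+p)^r$ outside $I$. Take $p_1=0$ in case (a). In case (b) we can take $p_1>0$, because $K(0+)=0$. In both cases $K/\sigma^2$ is bounded on $I$. By dominated convergence,
\[
m_h:=\int_I2\sigma^{-2}\cE_h\,dp\to0.
\]
Let $\Theta_1(p)=\int_0^p\int_s^\infty2\sigma^{-2}\cE_h1_I\,dq\,ds$. Then $0\le\Theta_1'\le m_h1_{(0,p_2)}$ and $0\le\Theta_1\le p_2m_h$, and
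\[
(\beta-A)\Theta_1\ge\cE_h1_I-m_h\max_{[0,p_2]}|\mu|.
\]
Set $\Theta=h(\Theta_1+2\eta\Psi)$. By \eqref{Psi}, for small $h$ we have
\[
(\beta-A)\Theta\ge h\cE_h+Ch^2(1+p),\qquad Ch^2p\le\Theta\le3\eta h\Psi.
\]
By \eqref{West} and \eqref{err}, each function $\int\Phi_z\,\pi(dz)+\Theta$ is nonnegative and excessive in $p$. So is the infimum over $\pi$. Replacing $\eta$ by $\eta/3$ completes the proof.
\end{proof}

\subsection{Expansion of the value function}

\begin{theorem}\label{main}
Assume (A), and let $\Lambda$ be given by \eqref{Lambda}.
\begin{itemize}
\item[(i)] For all $k>0$ and $y\in\cO$,
\[
V^{(k)}(y)\le V_{\sqrt{2k}}(y)+k(e^{Lx/2}-1).
\]
In particular, $\liminf_{k\to0}(V_0(y)-V^{(k)}(y))/\sqrt{2k}\ge\Lambda(y)$.
\item[(ii)] If (B) also holds, then $V^{(k)}=V_{\sqrt{2k}}+o(\sqrt k)$ and $V_0-V^{(k)}=O(\sqrt k)$, uniformly on bounded subsets of $\cO$. At every $y\in\cO$,
\[
V^{(k)}(y)=V_0(y)-\sqrt{2k}\,\Lambda(y)+o(\sqrt k)\qquad(k\to0).
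\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{upper} and Proposition \ref{slope}.

For (ii), fix $x_0,\eta>0$ and take $h=\sqrt{k/\eta}$ with $k$ small. Let $\Theta$ be given by Lemma \ref{wait}, applied with $x_0+2$ in place of $x_0$. Put
\[
u(x,p)=\bar V(x+k,p)+\Theta(p)+2k\log(1+x/k).
\]
For $x<x_0+1$ this function is excessive in $p$. By Lemma \ref{trade} and $\Theta'\ge0$,
\[
Du\ge p-e^{2Lh}\sqrt{2k\gamma(p)}-k/h.
\]
Also $\bar V(x+k,p)\le V^{(k)}(x,p)+kU(p)$ by \eqref{lipx}, and $V^{(k)}$ is continuous. Lemma \ref{ver} therefore gives, for $x\le x_0$ and every singular control $\xi$,
\[
R(\xi)-e^{2Lh}\sqrt{2k}\,G(\xi)-\frac{kx}h\le V^{(k)}(y)+kU(p)+\eta h\Psi(p)+2k\log(1+x/k).
\]
Since $G\le Cx(1+U(p))$ and $h\to0$, we conclude that
\[
V_{\sqrt{2k}}(y)-V^{(k)}(y)\le\sqrt{\eta k}\,\big(x+\Psi(p)\big)+o(\sqrt k),
\]
uniformly for $x\le x_0$ and bounded $p$. As $\eta$ is arbitrary, this and (i) prove the first assertion. The second follows from the bound on $G$, and the third from Proposition \ref{slope}.
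\end{proof}

\subsection{Nearly optimal strategies}

\begin{theorem}\label{lots}
Assume (A) and (B), and fix $y\in\cO$. Let $\nu^k=(\tau_n,\zeta_n)$ be any strategies with $J^{(k)}(\nu^k)=V^{(k)}(y)-o(\sqrt k)$. Let $N_k=\E\sum_ne^{-\beta\tau_n}$ be the expected discounted number of trades. Then, as $k\to0$,
\[
\sqrt{2k}\,N_k\to\Lambda(y),\qquad V_0(y)-R(\nu^k)=o(\sqrt k),
\]
\[
\E\sum_ne^{-\beta\tau_n}\Big(\zeta_n\sqrt{\gamma(P_n^-)/(2k)}-1\Big)^2=o(k^{-1/2}).
\]
\end{theorem}

If $\Lambda(y)>0$, the last expression is $o(N_k)$. The ratio of $\zeta_n$ to $\sqrt{2k/\gamma(P_n^-)}$ thus tends to $1$ in mean square over the discounted trades. The fees $kN_k$ are then asymptotically half of the total loss.

\begin{proof}
By Lemma \ref{upper} and Theorem \ref{main},
\[
\big(V_0-R(\nu^k)\big)+\sqrt{2k}\,G(\nu^k)+\tfrac12e^{-Lx/2}Q(\nu^k)\le\sqrt{2k}\,\Lambda+o(\sqrt k).
\]
All three terms on the left are nonnegative. Hence $R(\nu^k)\to V_0$, and \eqref{Lambda} gives $\liminf G(\nu^k)\ge\Lambda$. It follows that $G(\nu^k)\to\Lambda$, and that $V_0-R(\nu^k)$ and $Q(\nu^k)$ are both $o(\sqrt k)$.

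By \eqref{slip}, $kN_k\le V_0-J^{(k)}(\nu^k)=O(\sqrt k)$. The Cauchy--Schwarz inequality now yields
\[
\big|G(\nu^k)-\sqrt{2k}\,N_k\big|\le\sqrt{N_kQ(\nu^k)}+\sqrt{2k}\,(e^{Lx/2}-1)\to0.
\]
Finally, \eqref{flow} gives $g_n=\vartheta_n\zeta_n\sqrt{\gamma(P_n^-)}$ with $\vartheta_n\in[\theta_n^{-1},\theta_n]$. Therefore
\[
\big|\zeta_n\sqrt{\gamma(P_n^-)}-\sqrt{2k}\big|\le C\big|g_n-\sqrt{2k}\,\theta_n\big|+C\sqrt k\,\zeta_n.
\]
So the last expression in the theorem is at most $CQ(\nu^k)/k+Cx^2=o(k^{-1/2})$.
\end{proof}

\section{Examples}\label{ex}

We take $\alpha(\zeta,p)=pe^{-\lambda\zeta}$ with $\lambda>0$, so that $\gamma(p)=\lambda p$. We consider the three price processes treated numerically in \cite{J}. All of them satisfy (A) and (B).

\subsection{Geometric Brownian motion}

Let $dP_t=\mu P_t\,dt+\sigma P_t\,dB_t$ with constants $\mu<\beta$ and $\sigma>0$. Junca shows that $V_0=W$.

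\begin{prop}
In this model, for each $y\in\cO$,
\[
V^{(k)}(y)=\frac p\lambda(1-e^{-\lambda x})-2\sqrt{\frac{2kp}\lambda}\,(1-e^{-\lambda x/2})+O(k).
\]
\end{prop}

\begin{proof}
Let $W_1=\int_0^x\sqrt{\gamma(\alpha(s,p))}\,ds=2\sqrt{p/\lambda}\,(1-e^{-\lambda x/2})$. Then $DW=p$, $DW_1=\sqrt{\lambda p}$ and $W_1^2\le\lambda xW$. Moreover,
\[
(\beta-A)W=(\beta-\mu)W,\qquad(\beta-A)W_1=(\beta-\mu/2+\sigma^2/8)W_1.
\]
For bounded $x$ and large $C$, the function $W-\epsilon W_1+C\epsilon^2$ is therefore excessive. By Lemma \ref{ver} it dominates $V_\epsilon$, and Theorem \ref{main}(i) gives the upper bound.

For the lower bound, with $x>0$, sell everything at time $0$ in $N=\lceil W_1/\sqrt{2k}\rceil$ lots with $g_n=W_1/N$. Since $\gamma(\alpha(s,p))$ decreases in $s$, the integral in \eqref{slip} is at most $g_n^2/2$ for each lot. The total loss is at most $Nk+W_1^2/(2N)\le\sqrt{2k}\,W_1+k$.
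\end{proof}

\subsection{Brownian motion and the Ornstein--Uhlenbeck process}

Let $\sigma>0$ be constant and $\mu(p)=\mu_0-\mu_1p$, with $\mu_0>0$ and $\mu_1\ge0$. Put $\rho=p/\psi$ and $\kappa=p\psi'/\psi$. For $c\ge0$ let
\[
H(c)=\max_{q>0}\{\rho(q)-\lambda c\,\kappa(q)\},
\]
and let $\hat p(c)$ be the largest maximizer. Let $w$ solve $w'=H(w)$ with $w(0)=0$. The proof below shows that these objects are well defined. Values of the product form $w(x)\psi(p)$ also appear in \cite{GZ,FK}.

\begin{prop}
In this model, for $p\le\hat p(w(x))$,
\[
V_0(y)=w(x)\psi(p),\qquad\Lambda(y)=\psi(p)\,H(w(x))\int_0^{w(x)}\frac{\sqrt{\lambda\hat p(c)}}{\psi(\hat p(c))\,H(c)^2}\,dc.
\]
\end{prop}

\begin{proof}
\emph{Step 1: monotonicity of $\hat p$.} The function $\kappa$ is analytic on $[0,\infty)$, with $\kappa(0)=1$ and $\kappa'(0)=-\mu_0/\sigma^2<0$. It solves $p\kappa'=F(\kappa,p)$, where
\[
F(\ell,p)=\ell(1-\ell)+2\sigma^{-2}\big((\beta+\mu_1\ell)p^2-\mu_0\ell p\big)
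\]
is convex in $p$ for $\ell>0$. Suppose that $\kappa$ has a local maximum in $(0,\infty)$. Then it takes some value $\ell$ at two points $p_2<p_3$ with $F(\ell,p_2)>0\ge F(\ell,p_3)$. There is also $p_1<p_2$ with $F(\ell,p_1)\le0$: take $p_1=0$ if $\ell\ge1$, and otherwise the first point where $\kappa=\ell$. This contradicts convexity.

Since $p\rho'=(1-\kappa)\rho$ and $\rho\to0$ at infinity, $\kappa$ exceeds $1$ somewhere. So there are $0<q_0<q_1$ such that $\kappa$ strictly decreases up to $q_0$, strictly increases afterwards, and $\kappa(q_1)=1$. Then $\rho$ strictly increases up to $q_1$ and strictly decreases afterwards. The maximum defining $H$ is therefore attained, and only in $[q_0,q_1]$. As $\kappa$ increases there, $\hat p$ is nonincreasing. The function $H$ is convex and Lipschitz. For almost every $c$ the maximizer is unique and $H'(c)=-\lambda\kappa(\hat p(c))$. Since $H(0)>0$, we have $H(w(x))>0$ for all $x$.

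\emph{Step 2: a sequence of controls.} Let $\xi^n$ be the following control. When holding $jx/n$ shares, wait until the price reaches $b_j=\hat p(w(jx/n))$, and then sell $x/n$. By Step 1 the price is never above the next selling level. Hence
\[
J_f(\xi^n)=\psi(p)\sum_{j=1}^n\frac{\int_0^{x/n}f(\alpha(s,b_j))\,ds}{\psi(b_j)}\prod_{i>j}\frac{\psi(\alpha(x/n,b_i))}{\psi(b_i)}.
\]
As $n\to\infty$ and $jx/n\to s$, the product tends to
\[
\exp\Big(-\lambda\int_s^x\kappa(\hat p(w(t)))\,dt\Big)=\frac{H(w(x))}{H(w(s))}.
\]
Substituting $c=w(s)$, we get
\begin{equation}\label{Jlim}
J_f(\xi^n)\to\psi(p)H(w(x))\int_0^{w(x)}\frac{f(\hat p(c))}{\psi(\hat p(c))H(c)^2}\,dc.
\end{equation}
For $f=\mathrm{id}$ the integrand is $(H-cH')/H^2=(c/H)'$. Thus $R(\xi^n)\to w(x)\psi(p)$.

\emph{Step 3: a supersolution.} Put $g(q)=\sqrt{\lambda q}/\psi(q)$ and $H_\epsilon(c)=\sup\{\rho-\epsilon g-\lambda c\kappa\}$. This is continuous in $c$, and $H-\epsilon g(\hat p)\le H_\epsilon\le H$. For small $\epsilon\ge0$ and bounded $x$, define $w_\epsilon\le w$ by $\int_0^{w_\epsilon(x)}dc/H_\epsilon(c)=x$. Then $D(w_\epsilon\psi)\ge p-\epsilon\sqrt{\lambda p}$, and Lemma \ref{ver} gives $V_\epsilon\le w_\epsilon\psi$. With $\epsilon=0$ and Step 2, this proves the formula for $V_0$. So $\xi^n$ is a maximizing sequence, and \eqref{Jlim} bounds $\Lambda$ from above by the stated expression.

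If the maximizer for $H(c)$ is unique, $\epsilon^2$-maximizers for $H_\epsilon(c)$ converge to it. Hence $(H-H_\epsilon)/\epsilon\to g(\hat p)$ boundedly and almost everywhere. The identity
\[
\int_{w_\epsilon(x)}^{w(x)}\frac{dc}H=\int_0^{w_\epsilon(x)}\Big(\frac1{H_\epsilon}-\frac1H\Big)dc
\]
then gives $(w-w_\epsilon)/\epsilon\to H(w)\int_0^wg(\hat p)H^{-2}dc$. Since $V_0-V_\epsilon\ge(w-w_\epsilon)\psi$, Proposition \ref{slope} yields the opposite bound on $\Lambda$.
\end{proof}

\section{Conclusions}

Under (A), the value function of Junca's model is locally $C^{1,1}$ in the price, uniformly in the fee. Under (A) and (B), his connection between the impulse and singular formulations holds to first order in $\sqrt k$: the fee acts as a proportional cost $\sqrt{2k\gamma(p)}$, and this determines the loss and the lot sizes.

Without (B) we have proved only the lower bound on the loss, and we do not know whether it is always attained. The remainder $O(k)$ was obtained only for geometric Brownian motion with multiplicative impact. It would be interesting to know whether $V^{(k)}-V_{\sqrt{2k}}=O(k)$ for general smooth coefficients. Non-Lipschitz volatilities, such as that of the Cox--Ingersoll--Ross process, and impacts with $\gamma(0)>0$ are not covered.

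\appendix
\section{Proof of Lemma \ref{grad}}\label{app}

By (B1), $\mu(p)-\beta p$ is bounded above. Hence $C+p$ is excessive for large $C$, and $U\le C+p$. It suffices to prove the derivative bounds for $v_n$, uniformly in $n$.

\emph{Prices below $p_0$.} By (E1) and \eqref{lipx}, $\partial_pv_n\le x_0U\psi'/\psi$. In case (a), $\psi$ is $C^1$ up to $0$, with $\psi(0)=0<\psi'(0)$. With (A3) this gives $p\le C\psi$, hence $U\le C\psi$, and so $\partial_pv_n\le C$ on $(0,p_0]$.

In case (b), the function $\kappa=p\psi'/\psi\ge0$ satisfies
\[
p\kappa'=\kappa(1-\kappa)+2\sigma^{-2}(\beta p^2-p\mu\kappa)\le C-\kappa^2/2\quad\text{on }(0,p_0].
\]
If $\kappa^2>4C$ at some point, then $\kappa$ would blow up at a positive price to the left of that point. So $\kappa$ is bounded on $(0,p_0]$, and $p\,\partial_pv_n\le CU$ there. Also $\mu-\beta p\le C\min\{p,1\}$, and $(A-\beta)p^\delta\le-\beta p^\delta/2$ for small $\delta\in(0,1)$. Thus $p+Cp^\delta$ is excessive for large $C$, which gives $U(0+)=0$.

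\emph{Prices above $p_0$.} Let $K_0$ bound all the derivatives $\partial_pv_n$ on $[0,x_0]\times[e^{-Lx_0}p_0,p_0]$. We prove by induction on $n$ that
\begin{equation}\label{ind}
\partial_pv_n(x,p)\le e^{Lx}(K_0+x)\qquad(x\le x_0,\ p\ge e^{-Lx_0}p_0).
\end{equation}
Only $n\ge1$ and $p>p_0$ need an argument. Suppose first that $v_n=\cM v_{n-1}$ at $y=(x,p)$, with maximizer $\zeta$. The payoff of this sale touches $v_n(x,\cdot)$ from below at $p$, so
\[
\partial_pv_n(y)=\alpha_p(\zeta,p)\big(\partial_pv_{n-1}(\Gamma(y,\zeta))+\zeta\big)\le e^{L\zeta}\big(e^{L(x-\zeta)}(K_0+x-\zeta)+\zeta\big).
\]
This implies \eqref{ind} at $y$.

Now consider a component of $\{p>p_0:v_n(x,p)>\cM v_{n-1}(x,p)\}$. On it $Av_n=\beta v_n$. If the component is unbounded, then $v_n=o(\psi)$ forces $v_n$ to be a nonnegative multiple of $\phi$ there, so $\partial_pv_n\le0$. If it is bounded, put $g=\partial_pv_n\ge0$ and $m=\frac12\sigma^2g'=\beta v_n-\mu g$. By (B1),
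\[
m'=(\beta-\mu')g-2\mu\sigma^{-2}m\ge-2\mu\sigma^{-2}m\quad\text{almost everywhere}.
\]
Once $m$ is nonnegative it therefore stays nonnegative. Hence $g$ attains its maximum over the component at an endpoint, where \eqref{ind} is already known. This proves \eqref{ind}. Since $p\le U(p)$, both bounds of the lemma follow.\qed

\end{document}
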